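\documentclass[twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dxt}{\,\mathrm{d}x\,\mathrm{d}t}

\begin{document}

\title[A short proof of second-order conditions in bilinear control]{A short proof of the second-order optimality conditions for the bilinear control of a degenerate equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Degenerate parabolic equation; bilinear control; second-order optimality conditions; quadratic growth.}

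\begin{abstract}
We give a short proof of a theorem of Kenne, Djomegne and Zongo on the bilinear control of a strongly degenerate parabolic equation on an interval. As in their work, the primitive of the reciprocal of the diffusion coefficient is integrable, the initial and target states are bounded, the controls obey box constraints, and the quadratic control cost has a positive weight. The theorem says that the cost grows quadratically in an $L^2$-neighbourhood of a stationary control if its second derivative is positive in all nonzero critical directions. We deduce it by taking one weak limit in an exact formula for the increment of the cost. The necessary conditions follow from the same formula. Beyond basic analysis, only the textbook variational theory of linear parabolic equations is quoted.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with optimality conditions for the control of the degenerate parabolic equation
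\begin{equation}\label{model}
\left\{
\begin{array}{rcll}
y_t-(a(x)y_x)_x&=&v\chi_\omega y&\text{in } Q:=(0,T)\times\Omega,\\
a(x)y_x|_{x=\pm1}&=&0&\text{in }(0,T),\\
y(0,\cdot)&=&y^0&\text{in }\Omega:=(-1,1).
\end{array}
\right.
\end{equation}
The control $v$ is defined on $\omega_T=(0,T)\times\omega$, where $\omega\subset\Omega$ is measurable and has characteristic function $\chi_\omega$. Writing $G(v)$ for the solution of \eqref{model}, one minimizes
\begin{equation}\label{optimal}
\J(v)=\frac12\|G(v)(T)-y^d\|_{L^2(\Omega)}^2+\frac\alpha2\|v\|_{L^2(\omega_T)}^2
\quad\text{over}\quad
\U=\{v\in L^\infty(\omega_T):m\le v\le M\}.
\end{equation}
Since the control multiplies the state, $\J$ need not be convex, and a stationary control need not be a local minimum.

Second-order conditions for bilinear systems with time-dependent controls were obtained by Aronna, Bonnans and Kr\"oner \cite{ABK} in a semigroup setting, and by Aronna and Tr\"oltzsch \cite{AT} for the Fokker--Planck equation. Problem \eqref{optimal} was treated by Kenne, Djomegne and Zongo \cite{KDZ}. Their main theorem \cite[Theorem 6.8]{KDZ} derives quadratic growth in $L^2(\omega_T)$ from stationarity and strict positivity of $\J''$ on the critical cone. Its proof verifies the hypotheses of an abstract theorem of Casas and Tr\"oltzsch \cite[Theorem 2.3]{CT12}. This involves the first two derivatives of $G$, Lipschitz estimates for the state and the adjoint state as functions of the control, and three limit properties of $\J'(u_k)v_k$ and $\J''(u_k)v_k^2$ in which both $u_k$ and $v_k$ vary. Related arguments are used in \cite{KDM} for a nonlocal equation and in \cite{ED} for sparse bilinear control.

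In this work we prove the theorem directly, under the hypotheses of \cite{KDZ}, which remain in force throughout.

\begin{assumption}\label{ass}
The coefficient $a\in\mathcal C^1(\overline\Omega)$ is positive in $\Omega$ and vanishes at $\pm1$, and
\[
b(x):=\int_0^x\frac{\mathrm ds}{a(s)}\quad\text{belongs to }L^1(\Omega).
\]
Moreover $y^0,y^d\in L^\infty(\Omega)$, $\alpha>0$, and $m<M$ are real numbers.
\end{assumption}

\begin{remark}
The coefficient $a(x)=1-x^2$ of the Budyko--Sellers climate model \cite{Budyko,Sellers} is admissible, since $b$ then has logarithmic singularities.
\end{remark}

The proof starts from the fact that $\J(v)-\J(u)$ is \emph{exactly} a linear form in $v-u$ plus a quadratic form in the pair $(v-u,\,G(v)-G(u))$, with coefficients depending only on $u$. We divide this identity by $\|v-u\|_{L^2}^2$ and take a weak limit. Only one adjoint state and one linear solution operator occur, both attached to $u$. There is no Taylor remainder to estimate, no continuity of the adjoint state or of $\J''$ in the control to establish, and no abstract optimization theorem to invoke. Differentiability serves only to recognize the limiting quadratic form as $\J''(u)$. The two facts needed about the degenerate operator, a compactness property and an $L^\infty$ bound, are proved here. In particular, an averaging inequality replaces both the compact embedding that \cite{KDZ} takes from \cite{CF} and the Aubin--Lions lemma.

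The ingredients have precedents, and our contribution is the shorter argument made from them. Exact increment formulas are well known in the control of ordinary differential equations; see e.g.\ \cite{AS}. The closest to ours is \cite[Proposition 3.1]{ABK}, for a scalar control entering the cost linearly. There it is converted into a Taylor expansion with a cubic remainder, using that the control multiplies a bounded operator; we bypass this step. Arguing by contradiction with normalized directions is classical \cite{BS,CT12}. Normalized differences of states are used by Vexler \cite{Vexler}, together with a remainder term, for semilinear elliptic problems. Our compactness proof adapts the classical argument with Poincar\'e's inequality on small cells, and the $L^\infty$ bound is obtained by Stampacchia's truncation, as in \cite{KDZ}.

Section \ref{sec:wp} contains the facts on the linear equation, and Section \ref{sec:inc} the increment formula. The first-order conditions are derived in Section \ref{sec:first}. Section \ref{sec:second} gives the second-order necessary condition and the main result, Theorem \ref{main}.

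\section{Well-posedness results}\label{sec:wp}

Functions on $\omega_T$ are extended by zero to $Q$, so that $\chi_\omega$ can be omitted. Pointwise conditions on controls always refer to $\omega_T$. We write $\|\cdot\|$ for the norm of $L^2(Q)$, $\|\cdot\|_\Omega$ and $(\cdot,\cdot)_\Omega$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for $L^\infty$-norms. Let
\[
V=H^1_a(\Omega)=\{\phi\in L^2(\Omega):\phi\text{ is locally absolutely continuous},\ \sqrt a\,\phi_x\in L^2(\Omega)\},
\]
with $\|\phi\|_V^2=\|\phi\|_\Omega^2+\|\sqrt a\,\phi_x\|_\Omega^2$. This is a separable Hilbert space, densely embedded in $L^2(\Omega)$. We denote by $\langle\cdot,\cdot\rangle$ the pairing of $V'$ with $V$, and work in the Hilbert space
\[
W=W_a(0,T)=\{p\in L^2(0,T;V):p_t\in L^2(0,T;V')\}.
\]
As for any such triple $V\subset L^2(\Omega)\subset V'$ (see \cite[Chapter XVIII, \S1]{DL}), the space $\mathcal C^1([0,T];V)$ is dense in $W$, the embedding $W\subset\mathcal C([0,T];L^2(\Omega))$ is continuous, and
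\begin{equation}\label{ibp}
(p(T),q(T))_\Omega-(p(0),q(0))_\Omega=\int_0^T\big(\langle p_t,q\rangle+\langle q_t,p\rangle\big)\dt\qquad\text{for }p,q\in W.
\end{equation}
The integrability of $b$ is used only in the next lemma.

\begin{lemma}\label{compact}
If $z_k\rightharpoonup z$ weakly in $W$, then $z_k\to z$ strongly in $L^2(Q)$.
\end{lemma}

\begin{proof}
We may assume $z=0$. Divide $\Omega$ into $n$ equal intervals $I$, and let $P_n$ replace a function on each $I$ by its mean over $I$. For $\phi\in V$, the Cauchy--Schwarz inequality gives $|\phi(x)-\phi(s)|^2\le|b(x)-b(s)|\,\|\phi\|_V^2$. Hence, by Jensen's inequality,
\[
\|\phi-P_n\phi\|_\Omega^2\le\|\phi\|_V^2\sum_I\frac1{|I|}\int_I\int_I|b(x)-b(s)|\ds\dx\le2\|b-P_nb\|_{L^1(\Omega)}\|\phi\|_V^2 .
\]
For fixed $n$, the means of $z_k(t)$ over the intervals $I$ are bounded uniformly in $k$ and $t$, and tend to zero for each $t$. So $\|P_nz_k\|\to0$ by dominated convergence, and
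\[
\limsup_{k\to\infty}\|z_k\|^2\le2\|b-P_nb\|_{L^1(\Omega)}\sup_k\|z_k\|_{L^2(0,T;V)}^2 .
\]
Finally $P_nb\to b$ in $L^1(\Omega)$, because the $P_n$ are contractions of $L^1(\Omega)$ and $P_n\phi\to\phi$ for $\phi$ in the dense subspace $\mathcal C(\overline\Omega)$.
\end{proof}

\subsection{Existence results}

Define $A:V\to V'$ by $\langle A\phi,\psi\rangle=\int_\Omega a\phi_x\psi_x\dx$. For $c\in L^\infty(Q)$, the bilinear form $\langle A\phi,\psi\rangle-(c(t)\phi,\psi)_\Omega$ is measurable in $t$ and uniformly bounded on $V\times V$. For $\psi=\phi$ it is at least $\|\phi\|_V^2-(1+\|c\|_\infty)\|\phi\|_\Omega^2$. These are the hypotheses of Lions' theorem \cite[Chapter III, \S1]{Lions}, whose conclusion is the following.

\begin{theorem}[Lions]\label{lions}
Let $c\in L^\infty(Q)$. For all $f\in L^2(Q)$ and $p^0\in L^2(\Omega)$, there is exactly one $p\in W$ with
\begin{equation}\label{linear}
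p_t+Ap=cp+f\quad\text{in }L^2(0,T;V'),\qquad p(0)=p^0 .
\end{equation}
The map $(f,p^0)\mapsto p$ is linear and continuous.
\end{theorem}

For $v\in L^\infty(\omega_T)$, the state $G(v)$ is the solution of \eqref{linear} with $c=v$, $f=0$ and $p^0=y^0$. By \eqref{ibp}, it is the weak solution of \eqref{model} as defined in \cite{KDZ}.

\subsection{Maximum principle}

\begin{lemma}\label{max}
If $f=0$ and $p^0\in L^\infty(\Omega)$, the solution of \eqref{linear} satisfies
\[
\|p(t)\|_\infty\le e^{t\|c\|_\infty}\|p^0\|_\infty\qquad\text{for every }t\in[0,T].
\]
\end{lemma}

\begin{proof}
For $\phi\in V$, the function $\phi^+=\max(\phi,0)$ lies in $V$, with $(\phi^+)_x=\chi_{\{\phi>0\}}\phi_x$. We use the chain rule
\[
\tfrac12\|w^+(\tau)\|_\Omega^2-\tfrac12\|w^+(0)\|_\Omega^2=\int_0^\tau\langle w_t,w^+\rangle\dt\qquad(w\in W,\ 0\le\tau\le T).
\]
It is clear for $w\in\mathcal C^1([0,T];V)$ and extends by density. Indeed, if $w_n\to w$ in $W$, then $w_n^+$ converges to $w^+$ in $\mathcal C([0,T];L^2(\Omega))$ and is bounded in $L^2(0,T;V)$, so it also converges weakly in the latter space.

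Put $r=\|c\|_\infty$, $K=\|p^0\|_\infty$ and $w=e^{-rt}p-K$. Constants belong to $V$ and are annihilated by $A$. Thus $w\in W$, $w_t+Aw=(c-r)(w+K)$ and $w^+(0)=0$. It follows that
\[
\tfrac12\|w^+(\tau)\|_\Omega^2=\int_0^\tau\!\!\int_\Omega\big(-a|(w^+)_x|^2+(c-r)(w+K)w^+\big)\dxt\le0 ,
\]
that is, $p(\tau)\le Ke^{r\tau}$. The same argument applies to $-p$.
\end{proof}

\section{The increments of the state and of the cost}\label{sec:inc}

Fix $u\in L^\infty(\omega_T)$ and let $y=G(u)$. The adjoint state $q\in W$ is the solution of
\begin{equation}\label{adjoint}
-q_t+Aq=uq,\qquad q(T)=y(T)-y^d ,
\end{equation}
which takes the form \eqref{linear} when time is reversed. By Lemma \ref{max}, $y$ and $y(T)$ are bounded, and then so is $q$. We set
\[
g=\alpha u+yq\in L^\infty(\omega_T).
\]
Let $S:L^2(Q)\to W$ be the bounded linear operator that sends $f$ to the solution of \eqref{linear} with $c=u$ and $p^0=0$. From now on, $y$, $q$, $g$ and $S$ always refer to the control called $u$.

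\begin{proposition}[Increment formula]\label{increment}
Let $v\in L^\infty(\omega_T)$, $h=v-u$ and $z=G(v)-y$. Then
\begin{equation}\label{incG}
z=S\big(hG(v)\big)
\end{equation}
and
\begin{equation}\label{incJ}
\J(v)-\J(u)=\int_{\omega_T}gh\dxt+\int_{\omega_T}qhz\dxt+\frac12\|z(T)\|_\Omega^2+\frac\alpha2\|h\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Subtracting the two state equations gives $z_t+Az=uz+hG(v)$ and $z(0)=0$, which is \eqref{incG}. Expanding the squares in \eqref{optimal} gives
\[
\J(v)-\J(u)=(z(T),q(T))_\Omega+\alpha\int_{\omega_T}uh\dxt+\frac12\|z(T)\|_\Omega^2+\frac\alpha2\|h\|^2 .
\]
Apply \eqref{ibp} to $z$ and $q$. The terms containing $A$ or $u$ cancel, leaving
\[
(z(T),q(T))_\Omega=\int_{\omega_T}qhG(v)\dxt=\int_{\omega_T}qh(y+z)\dxt.\qedhere
\]
\end{proof}

\section{First-order necessary optimality conditions}\label{sec:first}

The derivatives in terms of which the optimality conditions are stated can be read off from \eqref{incJ}. For $h\in L^2(\omega_T)$, let $\rho_h=S(hy)$ be the linearized state. We abbreviate $\J''(u)[h,h]$ to $\J''(u)h^2$.

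\begin{proposition}\label{derivatives}
The functional $\J$ is analytic on $L^\infty(\omega_T)$, and for $h\in L^\infty(\omega_T)$,
\begin{equation}\label{der}
\J'(u)h=\int_{\omega_T}gh\dxt,\qquad
\J''(u)h^2=2\int_{\omega_T}qh\rho_h\dxt+\|\rho_h(T)\|_\Omega^2+\alpha\|h\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The operator $L_h:p\mapsto S(hp)$ on $W$ is linear in $h$ and has norm $O(\|h\|_\infty)$. By \eqref{incG}, $(\mathrm{Id}-L_h)G(u+h)=y$, so $G(u+h)=\sum_{n\ge0}L_h^ny$ when $\|h\|_\infty$ is small. Hence $G$ and $\J$ are analytic, and $G(u+h)-y=\rho_h+O(\|h\|_\infty^2)$ in $W$. Insert this in \eqref{incJ} and collect the terms of degree one and two.
\end{proof}

Since $y$ and $q$ are bounded, the right-hand sides in \eqref{der} are continuous in $h\in L^2(\omega_T)$. As in \cite{KDZ}, they define $\J'(u)h$ and $\J''(u)h^2$ for all such $h$.

We call $u\in\U$ an \emph{$L^\infty$-local solution} of \eqref{optimal} if it minimizes $\J$ among the elements of $\U$ in some $L^\infty$-neighbourhood of $u$, and we define \emph{$L^2$-local solutions} in the same way.

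\begin{proposition}[First-order necessary conditions]\label{first}
Every $L^\infty$-local solution $u$ of \eqref{optimal} satisfies
\begin{equation}\label{vi}
\int_{\omega_T}(\alpha u+yq)(v-u)\dxt\ge0\qquad\text{for all }v\in\U .
\end{equation}
For any $u\in\U$, condition \eqref{vi} implies
\begin{equation}\label{pointwise}
g\,(v-u)\ge0\quad\text{a.e.\ in }\omega_T,\qquad\text{for all }v\in\U .
\end{equation}
\end{proposition}

\begin{proof}
Since $\U$ is convex, $\J'(u)(v-u)\ge0$ at a local solution, and this is \eqref{vi}. To obtain \eqref{pointwise}, apply \eqref{vi} to the control that equals $v$ where $g\,(v-u)<0$ and equals $u$ elsewhere.
\end{proof}

\section{Second-order necessary and sufficient optimality conditions}\label{sec:second}

\begin{definition}\label{cone}
The \emph{critical cone} $C_0(u)$ at $u\in\U$ consists of the $h\in L^2(\omega_T)$ such that, almost everywhere, $gh=0$ and
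\begin{equation}\label{signs}
h\ge0\ \text{ where }u=m,\qquad h\le0\ \text{ where }u=M .
\end{equation}
\end{definition}

This is the cone of \cite[Definition 6.5]{KDZ}, where $u+yq$ is a misprint for $g=\alpha u+yq$; see Example \ref{ex}.

\begin{proposition}[Second-order necessary conditions]
If $u$ is an $L^\infty$-local solution of \eqref{optimal}, then $\J''(u)h^2\ge0$ for every $h\in C_0(u)$.
\end{proposition}

\begin{proof}
We use the usual truncation argument (cf.\ \cite{Tr}). For $n\ge1$, let
\[
h_n=\max\big(n(m-u),\min(h,n(M-u))\big)\in L^\infty(\omega_T).
\]
Then $u+sh_n\in\U$ for $0\le s\le1/n$. Also $|h_n|\le|h|$, so $gh_n=0$. For small $s>0$ we obtain
\[
0\le\J(u+sh_n)-\J(u)=\tfrac12s^2\J''(u)h_n^2+o(s^2),
\]
whence $\J''(u)h_n^2\ge0$. By \eqref{signs}, $h_n\to h$ almost everywhere, and therefore in $L^2(\omega_T)$ by dominated convergence. Let $n\to\infty$.
\end{proof}

We come to the main result, which is \cite[Theorem 6.8]{KDZ}.

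\begin{theorem}[Second-order sufficient conditions]\label{main}
Let Assumption \ref{ass} hold. Suppose that $u\in\U$ satisfies \eqref{vi} and
\begin{equation}\label{ssc}
\J''(u)h^2>0\qquad\text{for all }h\in C_0(u)\setminus\{0\}.
\end{equation}
Then there exist $\varepsilon>0$ and $\gamma>0$ such that
\begin{equation}\label{growth}
\J(v)\ge\J(u)+\frac\gamma2\|v-u\|_{L^2(\omega_T)}^2\qquad\text{for all }v\in\U\text{ with }\|v-u\|_{L^2(\omega_T)}<\varepsilon .
\end{equation}
In particular, $u$ is an $L^2$-local solution of \eqref{optimal}.
\end{theorem}

\begin{proof}
Otherwise there are $v_k\in\U$ with $0<\lambda_k:=\|v_k-u\|<1/k$ and $\J(v_k)-\J(u)<\lambda_k^2/k$. Put
\[
h_k=\frac{v_k-u}{\lambda_k},\qquad z_k=\frac{G(v_k)-y}{\lambda_k}.
\]
Since $\|h_k\|=1$, we may pass to a subsequence along which $h_k\rightharpoonup h$ in $L^2(\omega_T)$, with $\|h\|\le1$. Dividing \eqref{incJ} by $\lambda_k^2$ gives
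\begin{equation}\label{key}
\frac1{\lambda_k}\int_{\omega_T}gh_k\dxt+\int_{\omega_T}qh_kz_k\dxt+\frac12\|z_k(T)\|_\Omega^2+\frac\alpha2<\frac1k .
\end{equation}

\noindent\textbf{Step 1.} We show that $z_k\rightharpoonup\rho_h$ in $W$.
By \eqref{incG}, $z_k=Sf_k$ with $f_k=h_kG(v_k)$. Lemma \ref{max} bounds $G(v_k)$ in $L^\infty(Q)$ uniformly in $k$. So $(f_k)$ is bounded in $L^2(Q)$ and $(z_k)$ is bounded in $W$. Now
\[
f_k=h_ky+\lambda_kh_kz_k,\qquad\|\lambda_kh_kz_k\|_{L^1(Q)}\le\lambda_k\|z_k\|\to0 .
\]
Thus $f_k$ converges to $hy$ when tested against bounded functions, and hence weakly in $L^2(Q)$. Consequently $z_k=Sf_k\rightharpoonup S(hy)=\rho_h$.

\smallskip
\noindent\textbf{Step 2.} We show that $h\in C_0(u)$.
Each $h_k$ satisfies \eqref{signs}, and $gh_k\ge0$ by \eqref{pointwise}. These conditions define a closed convex subset of $L^2(\omega_T)$, so $h$ satisfies them too. By \eqref{key},
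\[
0\le\int_{\omega_T}gh_k\dxt\le\lambda_k\big(1+\|q\|_\infty\|z_k\|\big)\to0 .
\]
The nonnegative function $gh$ therefore has integral zero, and $gh=0$.

\smallskip
\noindent\textbf{Step 3.} We pass to the limit.
By Step 1 and Lemma \ref{compact}, $qz_k\to q\rho_h$ strongly in $L^2(Q)$ and $z_k(T)\rightharpoonup\rho_h(T)$ weakly in $L^2(\Omega)$. Drop the first term of \eqref{key}, which is nonnegative, and take the lower limit:
\[
2\int_{\omega_T}qh\rho_h\dxt+\|\rho_h(T)\|_\Omega^2+\alpha\le0 .
\]
As $\alpha>0$, this forces $h\ne0$. As $\|h\|\le1$, it also gives $\J''(u)h^2\le0$ by \eqref{der}. This contradicts \eqref{ssc}.
\end{proof}

We close by checking that the factor $\alpha$ in Definition \ref{cone} is required.

\begin{example}\label{ex}
Take $T=1$, $\omega=\Omega$, $\alpha=2$, $m=1$, $M=3$, $y^0=e^{-2}$, $y^d=5$ and $u=2$. Then $y=e^{2(t-1)}$ and $q=-4e^{2(1-t)}$, so $g=0$ and \eqref{vi} holds. For constant $s$,
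\[
\J(u+s)=(e^s-5)^2+2(2+s)^2=24-s^2+O(s^3),
\]
so $u$ is not a local solution. Accordingly, \eqref{ssc} fails for the critical direction $h=1$. A cone defined with $u+yq=-2$ in place of $g$ would be $\{0\}$, and \eqref{ssc} would hold vacuously.
\end{example}

\begin{thebibliography}{99}

\bibitem{AS}
V.~G. Antonik and V.~A. Srochko.
\newblock Optimality conditions of the maximum principle type in bilinear control problems.
\newblock {\em Zh. Vychisl. Mat. Mat. Fiz.}, 56(12):2054--2064, 2016.

\bibitem{ABK}
M.~S. Aronna, J.~F. Bonnans, and A.~Kr\"oner.
\newblock Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations.
\newblock {\em Math. Program.}, 168:717--757, 2018. Numbering as in arXiv:1602.06469.

\bibitem{AT}
M.~S. Aronna and F.~Tr\"oltzsch.
\newblock First and second order optimality conditions for the control of Fokker--Planck equations.
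\newblock {\em ESAIM Control Optim. Calc. Var.}, 27:15, 2021.

\bibitem{BS}
J.~F. Bonnans and A.~Shapiro.
\newblock {\em Perturbation Analysis of Optimization Problems}.
\newblock Springer, 2000.

\bibitem{Budyko}
M.~I. Budyko.
\newblock The effect of solar radiation variations on the climate of the Earth.
\newblock {\em Tellus}, 21(5):611--619, 1969.

\bibitem{CF}
P.~Cannarsa and G.~Floridia.
\newblock Approximate multiplicative controllability for degenerate parabolic problems with Robin boundary conditions.
\newblock {\em Commun. Appl. Ind. Math.}, 2(2):1--16, 2011.

\bibitem{CT12}
E.~Casas and F.~Tr\"oltzsch.
\newblock Second order analysis for optimal control problems: improving results expected from abstract theory.
\newblock {\em SIAM J. Optim.}, 22(1):261--279, 2012.

\bibitem{DL}
R.~Dautray and J.-L. Lions.
\newblock {\em Mathematical Analysis and Numerical Methods for Science and Technology. Vol.~5: Evolution Problems I}.
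\newblock Springer, 1992.

\bibitem{ED}
R.~El~Mezegueldy and Z.~Dardour.
\newblock Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness.
\newblock arXiv:2611.23098, 2026.

\bibitem{KDM}
C.~Kenne, L.~Djomegne, and G.~Mophou.
\newblock Optimal control of a parabolic equation with a nonlocal nonlinearity.
\newblock arXiv:2306.14559, 2023.

\bibitem{KDZ}
C.~Kenne, L.~Djomegne, and P.~Zongo.
\newblock Second-order optimality conditions for the bilinear optimal control of a degenerate equation.
\newblock arXiv:2212.11046, 2022.

\bibitem{Lions}
J.-L. Lions.
\newblock {\em Optimal Control of Systems Governed by Partial Differential Equations}.
\newblock Springer, 1971.

\bibitem{Sellers}
W.~D. Sellers.
\newblock A global climatic model based on the energy balance of the earth-atmosphere system.
\newblock {\em J. Appl. Meteorol.}, 8:392--400, 1969.

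\bibitem{Tr}
F.~Tr\"oltzsch.
\newblock {\em Optimal Control of Partial Differential Equations: Theory, Methods and Applications}.
\newblock American Mathematical Society, 2010.

\bibitem{Vexler}
B.~Vexler.
\newblock Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations.
\newblock arXiv:2611.36641, 2026.

\end{thebibliography}

\end{document}
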